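\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Rema}{Remark}[section]
\newtheorem{TheoPrinc}{Theorem}
\newtheorem{prop}{Proposition}
\def\R{{\mathbb R}}

\title{A SHORT PROOF THAT WEAKLY COUPLED NEURAL FIELDS WITH ODD RESPONSE PRESERVE FUNNEL AND TUNNEL PATTERNS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To model visual illusions by a neural field, one needs to know which stimuli the field leaves undistorted. Tamekue, Prandi and Chitour proved that the stationary response to a funnel or tunnel pattern has the same zeroes as the pattern when the coupling $\mu$ is less than half the contraction threshold $\mu_0$. In this note we derive their theorem from a single estimate in the supremum norm, for any even integrable kernel and any odd $1$-Lipschitz non-linearity. When the non-linearity is also non-decreasing, as a sigmoid is, a variant of the estimate gives the whole range $\mu<\mu_0$ that they conjectured.
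\end{abstract}

\section{Introduction}

Neural fields relate the geometry of visual hallucinations to patterns of activity in the primary visual cortex V1. Patterns arising without a stimulus are described by bifurcation theory in \cite{EC,BCGTW}. Illusions driven by a stimulus, such as the rings that MacKay's observers saw superimposed on a fan of rays \cite{MacKay}, are studied near the bifurcation point in \cite{Nicks}, with a state-dependent input.

Tamekue, Prandi and Chitour \cite{TPC} work below the bifurcation point, with the Amari-type equation \cite{Amari}
\begin{equation}\label{eq:nf}
\partial_t a=-\alpha a+\mu\,\omega\ast f(a)+I
\end{equation}
on $\R^2$, for a radial kernel $\omega$ and an odd sigmoid $f$ of maximal slope $1$. If $\mu<\mu_0:=\alpha/\|\omega\|_1$, each bounded input $I$ determines a stationary output $\Psi(I)$. Their main theorem states that, for $\mu<\mu_0/2$, a funnel or tunnel input has the same zeroes as its output, so that it cannot produce a MacKay effect on its own. They conjecture the same conclusion for $\mu<\mu_0$ \cite[Conjecture~1]{TPC}. Their later paper \cite{TPC2} recalls the theorem with the threshold $\mu_0/2$ and settles the case of linear $f$, while \cite{TPC3,TPC4} study localised stimuli. We are not aware of an essentially different proof of the theorem, or of an earlier proof of the conjecture.

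The proof in \cite{TPC} treats the two inclusions between the zero sets separately. One follows from the symmetries of $\Psi$. For the other, the equation is rewritten around a zero of the output as an auxiliary non-linear integral equation, whose kernel is no longer of convolution type. A bound on that kernel and a second fixed point argument give uniqueness for the auxiliary equation. Uniqueness forces the output to be odd about the zero, and hence the input to vanish there.

We keep from \cite{TPC} the idea of reflecting about a point, but apply it at an arbitrary point $x$. Averaging the stationary equation at $x+y$ and $x-y$ turns the forcing into a multiple of its value at $x$, and the triangle inequality then gives both inclusions at once (Theorem~\ref{thm:main}). The auxiliary kernel, the second fixed point argument and the study of the symmetries of $\Psi$ are not needed, and no result of \cite{TPC} is used.

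Finally, we show that the same averaged equation proves the conjecture for non-decreasing $f$ (Theorem~\ref{thm:full}).

\section{Retino-cortical map}

Away from the fovea, the point of the visual field with polar coordinates $(r,\theta)$ is represented in V1, up to scale, by $(x_1,x_2)=(\log r,\theta)$ \cite{Schwartz}. Concentric rings (a \emph{tunnel}) and a fan of rays (a \emph{funnel}) thus become stripes, modelled respectively by
\begin{equation}\label{eq:patterns}
P_T(x)=\cos(\lambda x_1),\qquad P_F(x)=\cos(\lambda x_2),\qquad\lambda>0.
\end{equation}
A cortical state is displayed as a black and white image according to its sign.

All we use about $P\in\{P_T,P_F\}$ is that it is continuous, that $P(0)=\|P\|_\infty=1$, and that it satisfies d'Alembert's identity
\begin{equation}\label{eq:dalembert}
P(x+y)+P(x-y)=2P(x)P(y),\qquad x,y\in\R^2.
\end{equation}

\section{Neural field model of V1}\label{s:model}

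Throughout, $\alpha,\mu>0$, the kernel $\omega\in L^1(\R^2)$ is non-zero and even, meaning $\omega(-z)=\omega(z)$, and $f:\R\to\R$ is odd and $1$-Lipschitz. We set
\[
\rho:=\mu/\mu_0=\mu\|\omega\|_1/\alpha .
\]

These assumptions contain those of \cite{TPC}. A radial kernel is even, and a sigmoid of maximal slope $1$ satisfies $0\le f'\le1$ (monotonicity is spelled out in \cite[Section~2.1]{TPC2}). We need no smoothness or boundedness of $f$, and no sign or spectral condition on $\omega$. Monotonicity is assumed only in Theorem~\ref{thm:full}.

\section{Theoretical results}

For completeness, we begin with the standard construction of the input-output map, as in \cite[Proposition~1]{TPC}.

\begin{prop}
Let $\mu<\mu_0$ and $I\in L^\infty(\R^2)$. The stationary equation
\begin{equation}\label{eq:stat}
\alpha A=I+\mu\,\omega\ast f(A)
\end{equation}
has exactly one solution $A=:\Psi(I)$ in $L^\infty(\R^2)$. If $I$ is continuous, then $A$ has a continuous representative, which satisfies \eqref{eq:stat} at every point.
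\end{prop}

\begin{proof}
The map $u\mapsto(I+\mu\,\omega\ast f(u))/\alpha$ is a contraction of $L^\infty(\R^2)$ with constant $\rho<1$. The last assertion holds because the convolution of an integrable function with a bounded one is continuous.
\end{proof}

Zeroes and signs always refer to the continuous representative. The following is \cite[Theorem~1]{TPC}, under the assumptions of Section~\ref{s:model}.

\begin{TheoPrinc}\label{thm:main}
Let $\omega$ be even and integrable, let $f$ be odd and $1$-Lipschitz, and let $\mu<\mu_0/2$. For $P\in\{P_T,P_F\}$, the functions $\Psi(P)$ and $P$ have the same zeroes, and the same sign elsewhere.
\end{TheoPrinc}

\begin{proof}
Let $A=\Psi(P)$, fix $x\in\R^2$, and define the bounded continuous functions
\[
S(y)=\frac{A(x+y)+A(x-y)}{2},\qquad
G(y)=\frac{f(A(x+y))+f(A(x-y))}{2}.
\]
We have $|G|\le|S|$, since $|f(u)+f(v)|=|f(u)-f(-v)|\le|u+v|$. As $\omega$ is even, $(\omega\ast f(A))(x\pm y)=\int\omega(z)f(A(x\pm(y-z)))\,dz$. So averaging \eqref{eq:stat} at $x+y$ and $x-y$, and using \eqref{eq:dalembert}, gives
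\begin{equation}\label{eq:even}
\alpha S(y)-P(x)P(y)=\mu\,(\omega\ast G)(y).
\end{equation}
The supremum $M$ over $y$ of the absolute value of the left-hand side therefore satisfies
\[
M\le\mu\|\omega\|_1\|S\|_\infty=\rho\|\alpha S\|_\infty\le\rho\,(M+|P(x)|).
\]
Taking $y=0$, we get
\[
|\alpha A(x)-P(x)|\le M\le\frac{\rho}{1-\rho}\,|P(x)|.
\]
Since $\rho<1/2$, the factor $\rho/(1-\rho)$ is less than $1$. Hence $A(x)=0$ if $P(x)=0$, and otherwise $A(x)$ is non-zero with the sign of $P(x)$.
\end{proof}

This completes the proof of the theorem of \cite{TPC}, and we turn to the conjecture. The restriction $\rho<1/2$ came from comparing the output with $P/\alpha$, the response of the uncoupled field. For monotone $f$ it is better to compare it with the response of the linear field, $f(s)=s$, which is computed in \cite[Proposition~1]{TPC2} and equals $P/c$ in the notation below. As is usual in comparison arguments, we write an increment of $f$ as a slope times the increment of its argument.

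\begin{TheoPrinc}\label{thm:full}
Let $\omega$ be even and integrable, let $f$ be odd, $1$-Lipschitz and non-decreasing, and let $\mu<\mu_0$. For $P\in\{P_T,P_F\}$, set $c:=\alpha-\mu\int_{\R^2}\omega(z)P(z)\,dz$. Then $c>0$ and
\begin{equation}\label{eq:full}
|c\,\Psi(P)(x)-P(x)|\le\frac{\mu}{\mu_0}\,|P(x)|,\qquad x\in\R^2.
\end{equation}
In particular, $\Psi(P)$ and $P$ have the same zeroes, and the same sign elsewhere.
\end{TheoPrinc}

\begin{proof}
First, $c\ge\alpha-\mu\|\omega\|_1>0$. Fix $x$ and define $A$, $S$ and $G$ as above. Equation \eqref{eq:even} still holds, since its derivation used only $\mu<\mu_0$.

By \eqref{eq:dalembert} and the evenness of $\omega$, we have $\omega\ast P=(\int\omega P)\,P$. Thus $L(y):=P(x)P(y)/c$ satisfies $\alpha L-P(x)P=\mu\,\omega\ast L$. Subtracting this from \eqref{eq:even} gives
\begin{equation}\label{eq:diff}
\alpha(S-L)=\mu\,\omega\ast(G-L).
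\end{equation}
Since $f$ is odd and its difference quotients lie in $[0,1]$, for each $y$ there is $t\in[0,1]$ with $G(y)=tS(y)$. Hence
\[
|G(y)-L(y)|=\bigl|t\,(S(y)-L(y))-(1-t)L(y)\bigr|
\le\max\{\|S-L\|_\infty,\|L\|_\infty\},
\]
and \eqref{eq:diff} yields $\|S-L\|_\infty\le\rho\max\{\|S-L\|_\infty,\|L\|_\infty\}$. As $\rho<1$, this rules out $\|S-L\|_\infty>\|L\|_\infty$. Therefore
\[
|A(x)-P(x)/c|=|S(0)-L(0)|\le\rho\|L\|_\infty=\rho\,|P(x)|/c,
\]
which is \eqref{eq:full}. The last assertion follows from $\rho<1$.
\end{proof}

\begin{Rema}
Both theorems hold for a plane wave $I(x)=\gamma\cos(\langle\xi,x\rangle+\varphi)$ of any amplitude, direction and phase. Indeed, $I(x+y)+I(x-y)=2I(x)C(y)$ with $C(y)=\cos\langle\xi,y\rangle$. In the proofs one takes $A=\Psi(I)$, and replaces the number $P(x)$ by $I(x)$ and the function $P$ by $C$, including in the definition of $c$.
\end{Rema}

\section{Conclusions}

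For an even integrable kernel and an odd $1$-Lipschitz non-linearity, the theorem of Tamekue, Prandi and Chitour follows from one bound on the even part of the output about a point. For non-decreasing $f$, the conclusion extends from $\mu<\mu_0/2$ to $\mu<\mu_0$. We make no claim for non-monotone $f$ when $\mu_0/2\le\mu<\mu_0$, nor for $\mu\ge\mu_0$.

The simulations of the MacKay effect in \cite{TPC} use $f=\tanh$ and $\mu=0.99\mu_0$, a case covered by Theorem~\ref{thm:full} and not by Theorem~\ref{thm:main}. At those parameters too, a funnel or tunnel input must be perturbed before the stationary state of \eqref{eq:nf} can show any new contour.

\end{document}
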